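# How Much Information Is Lost by Quantizing $n$ Outputs of a Binary Symmetric Channel to $n-d$ Bits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y^n$ be the output of a binary symmetric channel with crossover probability $\alpha\in(0,1/2)$, capacity $C$ and uniform input $X^n$. Huleihel and Ordentlich showed that the best $(n-1)$-bit function of $X^n$ loses exactly $C$ of the information about $Y^n$. We study $(n-d)$-bit functions, with $d$ fixed and $n\to\infty$. Let $D$ be the divergence between the two output laws of the channel. For $\alpha\ge 0.1128$ and every $d\ge3$, we show that the minimal loss tends to $D-2^{3-d}(D-3C)$, and we find the term of order $1/n$. The optimum is approached by mixing three-dimensional subcubes with very large Hamming balls of radius one. For every $\alpha$ and all sufficiently large $d$, the limit is exactly $D-2^{-d}\Gamma(\alpha)$, where $\Gamma(\alpha)$ comes from a single finite cell, and no quantizer with cells of equal size approaches it. For small $\alpha$ this cell is a ball of size $\Theta(1/\alpha)$.

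## I. Introduction

Let $X^n$ be uniform on $\{0,1\}^n$ and let $Y^n=X^n\oplus Z^n$, where $Z^n$ is an independent vector of i.i.d. $\mathrm{Bernoulli}(\alpha)$ bits and $0<\alpha<1/2$. Information is measured in nats, and $h$ denotes the binary entropy. Put
$$\rho\triangleq1-2\alpha,\qquad C\triangleq\ln2-h(\alpha),\qquad D\triangleq\rho\ln\frac{1-\alpha}{\alpha},\qquad \kappa\triangleq\frac{\rho^2}{\alpha(1-\alpha)}.$$
Thus $D$ and $\kappa$ are the Kullback–Leibler and $\chi^2$ divergences between the two output laws of the channel. The smallest loss of an $(n-d)$-bit quantizer is
$$\Delta(n,d)\triangleq nC-\max_{f:\{0,1\}^n\to\{0,1\}^{n-d}}I(f(X^n);Y^n).$$

Discarding $d$ coordinates loses $dC$. Courtade and Kumar [1] conjectured that this is optimal for $d=n-1$, and the conjecture was recently proved [2]–[5]. Huleihel and Ordentlich [6] proved optimality for $d=1$. On the other hand, Chandar and Tchamkerten [7] found that decoding the $[15,11]$ Hamming code can do better, and Mahdavifar and Beirami [4] gave such examples for $d=4$ and all $n\ge12$. When $d$ is proportional to $n$, the loss is known up to $o(n)$ [7], [8], which says nothing about fixed $d$.

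In this paper we ask what the minimal loss is for fixed $d$ and long blocks, once discarding coordinates is no longer optimal. Hamming decoders already keep the loss below $D$, the capacity per unit cost of the channel [9], however large $d$ is. Our main result gives the exact answer for $\alpha\ge\alpha_0\triangleq(1-\sqrt{3/5})/2=0.11270\ldots$, that is, for $\kappa\le6$.

**Theorem 1.** *Let $\alpha_0\le\alpha<1/2$ and fix $d\ge3$. Then $\Delta(n,d)\ge D-2^{3-d}(D-3C)$ for all $n\ge d$, and as $n\to\infty$,*
$$\Delta(n,d)=D-2^{3-d}(D-3C)+\frac{(1-2^{3-d})\,\gamma}{n}+o\Big(\frac1n\Big),$$
*where $\gamma\triangleq7D-24C-\kappa/2$ is positive.*

The quantizer that achieves this discards three coordinates on a fraction $2^{3-d}$ of the cube, where it spends almost all of its labels. On the rest of the cube it decodes a covering code of radius one and length close to $n$.

A law of the same form holds at every noise level. For $S\subset\{0,1\}^n$, let $U_S$ be uniform on $S$ and define
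$$L(S)\triangleq I(U_S;U_S\oplus Z^n),\qquad G(S)\triangleq|S|\,(D-L(S)),\qquad G(\emptyset)\triangleq0 .$$
Let $G_m$ be the supremum of $G(S)$ over sets of size $m$ in all dimensions, and let $\Gamma\triangleq\sup_mG_m$. In terms of the minimal entropy of a noisy subset, $H^n_m(\alpha)=\min_{|S|=m}H(U_S\oplus Z^n)$, introduced in [6], we have $\Gamma=\sup_{m,n}m\,(D+nh(\alpha)-H_m^n(\alpha))$.

**Theorem 2.** *For every $\alpha\in(0,1/2)$, the supremum $\Gamma$ is attained by a finite set. Let $m^*$ be the smallest size of such a set. Then $\Delta(n,d)\ge D-2^{-d}\Gamma$ for all $n\ge d$, and*
$$\lim_{n\to\infty}\Delta(n,d)=D-2^{-d}\Gamma\quad\text{if and only if}\quad 2^d\ge m^*.$$

In Theorem 1 the extremal set is the cube $Q_3$, where $Q_j\triangleq\{0,1\}^j$. The range of that theorem is nearly the largest possible, since $Q_3$ is not extremal for any $\alpha\le1/9$ (Remark 1). At low noise the extremal set is a unit ball $B_m\triangleq\{0,e_1,\ldots,e_{m-1}\}$. Write $\mathrm{Ent}(F)\triangleq\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$, and let $\mathcal E(\lambda)\triangleq\mathrm{Ent}(\Pi_\lambda)$, where $\Pi_\lambda$ is Poisson with mean $\lambda$.

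**Theorem 3.** *There is $\alpha_1>0$ such that $\Gamma=\max_mG(B_m)$ for all $\alpha<\alpha_1$. As $\alpha\to0$, we have $m^*=\Theta(1/\alpha)$ and $\alpha\Gamma\to\max_\lambda\mathcal E(\lambda)$.*

Numerically $\max_\lambda\mathcal E(\lambda)\approx0.580$, a constant that also arises for the vector adder channel [10]. We do not identify the extremal set for $\alpha_1\le\alpha<\alpha_0$.

Call $f$ *balanced* if all of its cells have size $2^d$. Projections are balanced, and so are all syndrome decoders of linear codes, including the Hamming quantizers of [4], [7].

**Corollary 1.** *For every $\alpha\in(0,1/2)$ there is $d_0$ such that, for each $d\ge d_0$, the loss of every balanced quantizer exceeds $\lim_n\Delta(n,d)$ by at least a positive constant depending only on $\alpha$ and $d$. For $\alpha\ge\alpha_0$ one can take $d_0=4$.*

**Proof.** By (1) below, a balanced quantizer loses at least $D-2^{-d}G_{2^d}$. By (2), $G_m<\Gamma$ for all large $m$. By Lemma 2, this holds for all $m>8$ when $\alpha\ge\alpha_0$. Now apply Theorem 2. ∎

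The reduction to single cells follows [6]. As $\alpha\to1/2$, the problem for a single cell becomes the minimum average distance problem of Ahlswede and Katona, where cubes and unit balls are familiar candidates [11].

## II. Proof of Theorems 1 and 2

Let $M=2^{n-d}$, and let $S_1,\ldots,S_M$ be the cells of $f$, some of which may be empty. Then
$$nC-I(f(X^n);Y^n)=I(X^n;Y^n|f(X^n))=D-2^{-n}\sum_{j=1}^MG(S_j).\tag{1}$$
The value $L(S)$ is unchanged by translating $S$, permuting coordinates or padding with zeros. We call the resulting sets *copies* of $S$.

If every point of $S$ is within distance one of a point $c$, then the output law of each point has divergence at most $D$ from that of $c$. Hence $L(S)\le D$, so $G\ge0$ on subsets of unit balls.

Put $G_\infty\triangleq D+\kappa/2$. The following two lemmas are proved in the next section.

**Lemma 1.** *For every $\alpha\in(0,1/2)$, each $G_m$ is attained, $G(B_m)\to G_\infty$ as $m\to\infty$, and $\Gamma>G_\infty$. Moreover, there is $m_0=m_0(\alpha)$ such that every nonempty $S\subset\{0,1\}^n$ of size $m$ satisfies one of the following:*

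*(i) $G(S)\le G(B_j)-(m-j)C/2$ for some $j\le\min\{m,n+1\}$;*

*(ii) $G(S)\le m_0D-(m-m_0)C/2$.*

**Lemma 2.** *Let $\alpha\ge\alpha_0$. Then $\Gamma=G(Q_3)=8(D-3C)=G_\infty+\gamma$, and $G_m<\Gamma$ for $m\ne8$. Also $G(B_m)\le G_\infty$ for all $m$.*

For the constructions we use two known results.

* (Gruslys [12, Theorem 5].) If $|S|$ is a power of two, then for all large $n$ the cube $\{0,1\}^n$ can be partitioned into copies of $S$.
* (Kabatiansky and Panchenko [13].) The cube $\{0,1\}^n$ can be covered by $(1+o(1))2^n/n$ balls of radius one.

**Proof of Theorem 2.** Lemma 1 gives
$$\limsup_{m\to\infty}G_m\le G_\infty<\Gamma,\tag{2}$$
so $\Gamma$ is attained. The lower bound on $\Delta(n,d)$ follows from (1).

Suppose that $2^d\ge m^*$. Enlarge an extremal set $S^*$ of size $m^*$ to a set of size $2^d$. By [12], for large $n$ the cube contains $M$ disjoint copies of $S^*$. Cover the cube by $K=O(2^n/n)$ unit balls. Take $M-K$ of the copies as cells, and assign every remaining point to a ball that contains it. The $K$ cells formed in this way have $G\ge0$. By (1), the loss is at most $D-2^{-d}\Gamma+O(1/n)$.

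Suppose that $2^d<m^*$. At most $2^n/m^*$ cells have size $m^*$ or more. Hence
$$\Delta(n,d)\ge D-2^{-d}\Gamma+\big(2^{-d}-1/m^*\big)\Big(\Gamma-\max_{m<m^*}G_m\Big),$$
and the last term is a positive constant. ∎

**Proof of Theorem 1.** The first assertion follows from Theorem 2 and Lemma 2. For the converse part of the expansion, we claim that for large $n$, every $S\subset\{0,1\}^n$ of size $m$ satisfies
$$G(S)\le\Gamma-\gamma\,\frac{m-8}{n-7}.\tag{3}$$
This is clear for $m\le8$. Choose $m_1$ so that the right side of (ii) is at most $\Gamma-mC/4$ for $m>m_1$. For $9\le m\le m_1$, (3) holds for large $n$ because $G_m<\Gamma$. For $m>m_1$, the two lemmas give
$$G(S)\le\Gamma-mC/4\qquad\text{or}\qquad G(S)\le\Gamma-\gamma-(m-n-1)_+\,C/2 .$$
Either bound implies (3) once $\gamma/(n-7)\le C/4$. Summing (3) over the $M$ cells and using (1), we get
$$\Delta(n,d)\ge D-2^{-d}\Gamma+\frac{(1-2^{3-d})\gamma}{n-7}.$$

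We turn to achievability. For $d=3$ we discard three coordinates, so let $d\ge4$. Let $A$ be the subcube on which the first $d-3$ coordinates vanish. Partition it into $M$ copies of $Q_3$ along the last three coordinates.

The complement of $A$ consists of $2^{d-3}-1$ subcubes of dimension $n-d+3$. By [13], they can be covered by a total of $K=(1+o(1))(1-2^{3-d})2^n/n$ unit balls. Assign each center to its own ball, and every other point to a ball that contains it. The resulting cells are copies of sets $B_j$ with $j\le n+1$, and their average size is $(1+o(1))n$. All but $o(K)$ of them therefore have size at least $n/2$, and their values of $G$ sum to $K(G_\infty+o(1))$.

We now have $K$ cells too many. Choose a subcube $A'\subset A$ that is a union of cells and has $16K\le|A'|<32K$. Its dimension is $n-O(\log n)$, so it can be covered by $K'=O(K/n)$ unit balls. Remove $K+K'$ of the cells in $A'$ and assign their points to these $K'$ balls. This leaves $M$ cells, and
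$$\sum_jG(S_j)\ge(M-K-K')\Gamma+K(G_\infty+o(1))=M\Gamma-\gamma K-o(K).$$
Substituting in (1) completes the proof. ∎

## III. Properties of $G$

We first show how to split a set into two smaller ones, and we analyze the balls, at which the splitting stops. We then prove Lemmas 1 and 2.

**Definition 1 (Shifted sets).** A set is *shifted* if it is closed under changing a one to a zero, and under moving a one to an earlier position that holds a zero.

The next proposition extends [6, Lemma 2] by the two-coordinate compression used in [1].

**Proposition 1 (Sufficiency of shifted sets).** *For every nonempty $S\subset\{0,1\}^n$ there is a shifted $S'\subset\{0,1\}^n$ with $|S'|=|S|$ and $L(S')\le L(S)$.*

**Proof.** Let $\pi$ flip coordinate $i$ and let $V=\{x:x_i=0\}$, or let $\pi$ exchange coordinates $i<j$ and let $V=\{x:x_i=1,x_j=0\}$. For each $x\in V\setminus S$ with $\pi x\in S$, replace $\pi x$ by $x$.

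Write $W$ for the channel and $P$ for the output law. The replacement preserves $P(y)+P(\pi y)$ for all $y$. For $y\in V$,
$$P(y)-P(\pi y)=\frac1{|S|}\sum_{x\in V}\big(\mathbb 1_S(x)-\mathbb 1_S(\pi x)\big)\big(W(y|x)-W(y|\pi x)\big).$$
The second factor is nonnegative, and the replacement turns the first factor into its absolute value. So the output entropy does not increase. Every nontrivial replacement decreases $\sum_{x\in S}\sum_i ix_i$, so repeating the operation ends in a shifted set. ∎

A shifted set of size $m$ uses only the first $m-1$ coordinates. In particular, $G_m$ is attained.

For a shifted set $S$ of size $m\ge2$, write from now on
$$S_b\triangleq\{x_2^n:(b,x_2^n)\in S\},\qquad k\triangleq|S_1|,\qquad l\triangleq|S_0|,\qquad p\triangleq k/m .$$
We call $k$ the *degree* of $S$. Both sections are shifted and $S_1\subset S_0$, so $p\le1/2$.

Let $\phi(p)\triangleq h(\alpha+\rho p)-h(\alpha)$. By concavity, $\phi(p)/p$ decreases from $D$ to $2C$ as $p$ goes from $0$ to $1/2$.

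**Proposition 2 (Splitting).** *If $k=1$, then $S=B_m$. If $k\ge2$, then $S_0$ has degree at most $k-1$. In both cases,*
$$mL(S)\ge lL(S_0)+kL(S_1)+m\phi(p),\quad\text{that is,}\quad G(S)\le G(S_0)+G(S_1)-m\phi(p).\tag{4}$$

**Proof.** The set $S$ contains a vector of weight at least two if and only if $e_1+e_2\in S$, and this is equivalent to $k\ge2$. In that case at most $k$ elements of $S$ have $x_2=1$, and one of them also has $x_1=1$. This proves the first two assertions.

For (4), let $U=U_S$ and $Y=U\oplus Z^n$. Then $I(U;Y)=I(U;Y|U_1)+I(U_1;Y)$, and $I(U_1;Y)\ge I(U_1;Y_1)=\phi(p)$. ∎

To treat the balls, let $r=(1-\alpha)/\alpha$, and let $\Lambda$ equal $r$ with probability $\alpha$ and $1/r$ otherwise. Then $\Lambda^2=(\kappa+2)\Lambda-1$, and the first three cumulants of $\Lambda$ are $1,\kappa,\kappa^2$. The function $\sigma(t)\triangleq-\ln\mathbb Ee^{-t\Lambda}$ is an increasing bijection of $(0,\infty)$ with $\sigma(t)\le t$. Define
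$$w(s)\triangleq\int_s^{\sigma^{-1}(s)}e^{-t}t^{-2}\,dt .$$

**Proposition 3 (Integral formula for balls).** *For $N\ge1$,*
$$G(B_{N+1})-D=\int_0^\infty e^{-t}\big(e^{-N\sigma(t)}-e^{-Nt}\big)\frac{dt}{t^2}=N\int_0^\infty e^{-Ns}w(s)\,ds.\tag{5}$$
*Moreover, $w(0+)=\kappa/2$, and*
$$G(B_{N+1})=G_\infty+\frac{\kappa(\kappa-6)}{12N}+O(N^{-2}).\tag{6}$$

**Proof.** Relative to the law of $Z^N$, the output law has density $F/(N+1)$. Here $F=1+\Lambda_1+\cdots+\Lambda_N$, and the $\Lambda_i$ are independent copies of $\Lambda$. Hence $(N+1)L(B_{N+1})=ND-\mathrm{Ent}(F)$, or $G(B_{N+1})=D+\mathrm{Ent}(F)$. The standard identity
$$\mathrm{Ent}(F)=\int_0^\infty\big(\mathbb Ee^{-tF}-e^{-t\mathbb EF}\big)t^{-2}\,dt\tag{7}$$
gives the first equality in (5). The second follows from $e^{-N\sigma}-e^{-Nt}=N\int_\sigma^te^{-Ns}ds$.

As $t\to0$, we have $\sigma(t)=t-\kappa t^2/2+\kappa^2t^3/6+O(t^4)$, and so
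$$w(\sigma(t))=\frac1\sigma-\frac1t-\ln\frac t\sigma+O(t^2)=\frac\kappa2+\frac{\kappa(\kappa-6)}{12}\,t+O(t^2).$$
Since $w$ is bounded, (6) follows from (5). ∎

**Proposition 4 (Monotonicity of $w$).** *If $\kappa\le6$, then $w$ is non-increasing.*

**Proof.** Put $v=\sigma'$ and $\mu=e^{t-\sigma}\ge1$. Differentiating $w(\sigma(t))$ shows that it suffices to prove $\sigma\le t\sqrt{v\mu}$.

The functions $v$ and $-v'$ are the mean and the variance of $\Lambda$ under exponential tilting. Hence $v$ decreases from $v(0)=1$, and
$$v'=(1-v)^2-\kappa v.\tag{8}$$
Set $u=1/v-1$, $a=\kappa-u$, $b=\kappa(1+u)-u^2$ and $y=\sqrt{v/\mu}\le1$. Then
$$u'=b,\qquad(\ln\mu)'=\frac u{1+u},\qquad(\ln (v\mu))'=-a,\qquad-2y'=y\Big(a+\frac{2u}{1+u}\Big).$$

Since $(t\sqrt{v\mu}-\sigma)'=\sqrt{v\mu}\,(1-y-ta/2)$, it is enough to show that $ta\le2(1-y)$. This is trivial where $a\le0$. On the initial interval where $a>0$, we have
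$$a^2\Big(\frac{2(1-y)}a-t\Big)'=\frac{2yau}{1+u}-(1-y)q,\qquad q\triangleq a^2-2b=(\kappa-u)(\kappa-3u)-2\kappa .$$
The bracket vanishes at $t=0$, so it remains to show that the right side is nonnegative. We may assume $q>0$, which forces $\kappa>2$ and $s\triangleq u/\kappa<1/3$. The required inequality is then $1/y\le1+R$, where $R\triangleq 2au/((1+u)q)$.

First we bound $y$. We have $\mu\le1+u^2/(2\kappa(1+u))$. Indeed, both sides equal $1$ at $u=0$, and the comparison of their logarithmic derivatives in $u$ reduces to
$$(2+u)b-2\kappa(1+u)-u^2=u\big[(\kappa-3u)+u(\kappa-u)\big]\ge0 .$$
Therefore $y^{-2}=\mu(1+u)\le1+u(1+s/2)$.

Next we bound $R$. Since $\kappa\le6$ and $3u<\kappa$,
$$(1+u)q=\kappa(\kappa-2)+\kappa(\kappa-6)u+(3-4\kappa+3u)u^2\le\kappa(\kappa-2)-3(\kappa-1)u^2\le\kappa(\kappa-2)(1-6s^2).$$
Thus $R\ge2u(1-s)(1+6s^2)/(\kappa-2)$. Using $4/(\kappa-2)\ge1$ and $4\kappa/(\kappa-2)^2\ge3/2$, we obtain
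$$\frac{2R+R^2}{u}\ge(1-s+4s^2)+\frac32s(1-2s)\ge1+\frac s2 .$$
Hence $(1+R)^2\ge y^{-2}$, as required. ∎

We will also use power series in $\xi\triangleq\rho^2$. With $c_j\triangleq\xi^j/(2j(2j-1))$ and sums over $j\ge1$,
$$C=\sum c_j,\quad D=\sum4jc_j,\quad\frac\kappa2=\sum4j(2j-1)c_j,\quad\phi(p)=\sum\big(1-(1-2p)^{2j}\big)c_j.\tag{9}$$
In particular $\gamma=8\sum(j-1)(3-j)c_j$, so $\gamma/\xi^2$ is decreasing in $\xi$. At $\alpha_0$ we have $\xi=3/5$, $C=0.341020\ldots$, $D=1.598331\ldots$ and $\gamma=0.0038\ldots$. Hence $\gamma>0$ for all $\alpha\ge\alpha_0$.

**Remark 1.** At $\alpha=1/9$ we have $\gamma=-0.0046\ldots$. Thus $G(Q_3)=G_\infty+\gamma<G_\infty\le\Gamma$ for all $\alpha\le1/9$. By Theorem 2, the limit in Theorem 1 is then incorrect for all large $d$.

**Proof of Lemma 1.** By (6), $G(B_m)\to G_\infty$. If $\kappa>6$, then (6) shows that large balls have $G>G_\infty$. If $\kappa\le6$, then $G(Q_3)=G_\infty+\gamma>G_\infty$. So $\Gamma>G_\infty$ in both cases.

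Let $L_m\triangleq\min_{|S|=m}L(S)$. By [6, Propositions 2 and 4], $L_m$ is non-decreasing and $L_2=C$. Its limit $L_\infty$ is at most $D$, and we claim that it equals $D$.

Fix $\epsilon\in(0,1/2)$ and a shifted set of size $m\ge1/\epsilon$. Apply (4) and pass to $S_0$, repeatedly, until at most $\epsilon m$ points remain. A step with $p\le\epsilon$ contributes at least $\phi(\epsilon)/\epsilon$ per removed point. A step with $p>\epsilon$ has $k>\epsilon^2m$, and contributes at least $2C+L_k$ per removed point. Letting $m\to\infty$ gives
$$L_\infty\ge(1-\epsilon)\min\{\phi(\epsilon)/\epsilon,\ 2C+L_\infty\}.$$
Letting $\epsilon\to0$ proves the claim.

Choose $k_0$ with $L_{k_0}\ge D-C$, and then $m_0$ such that $\phi(p)/p\ge D-C/2$ for $p\le k_0/m_0$. Consider a shifted set with $m\ge m_0$ and $k\ge2$. If $k\ge k_0$, then $L_k+\phi(p)/p\ge(D-C)+2C$. If $k<k_0$, then $L_k+\phi(p)/p\ge C+(D-C/2)$. In either case (4) gives
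$$G(S)\le G(S_0)-kC/2.$$
Shift the given set and iterate this bound. We stop either at a ball, which gives (i), or at a set with fewer than $m_0$ points, which gives (ii). ∎

For the rest of this section assume $\alpha\ge\alpha_0$, so that $0<\xi\le3/5$. By (9), $D/C$ increases with $\xi$ from $4$ to $\tau_0=4.68690\ldots$. Define
$$\theta\triangleq\frac{D/C-4}{\tau_0-4}\in(0,1],\qquad\langle a,b\rangle\triangleq(1-\theta)a+\theta b .$$
The next proposition reduces inequalities on the whole range of $\alpha$ to its two ends.

**Proposition 5 (Interpolation).** *If $(a_j)$ is a bounded concave sequence and $A=\sum a_jc_j$, then $A/C\ge\langle a_1,a_*\rangle$, where $a_*$ is the value of $A/C$ at $\alpha_0$.*

**Proof.** By (9), $C\langle a_1,a_*\rangle=\sum b_jc_j$, where $(b_j)$ is affine in $j$ and $b_1=a_1$. The sequence $a_j-b_j$ is concave and starts at zero. If it is nonnegative, we are done. Otherwise it is nonnegative up to some index $J$ and negative afterwards. Then $\xi^{-J}\sum(a_j-b_j)c_j$ is non-increasing in $\xi$, and it vanishes at $\xi=3/5$. ∎

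One set needs a direct computation.

**Proposition 6.** $3L(B_3)/C\ge\langle5.2,\,5\rangle$.

**Proof.** The four output probabilities are $\frac14(1\pm\rho)(1\mp\rho/3)$ and, twice, $\frac14(1+\rho^2/3)$. Expanding the logarithms gives $3L(B_3)=\sum t_jc_j$, with $t_1=16/3$ and
$$t_j=4-\frac{1+3(4j-1)9^{-j}+6(2j-1)(-3)^{-j}}{2(j-1)},\qquad j\ge2 .$$
Thus $t_2=64/27$, $t_3>4.016$, $t_4>3.745$, and $t_j>3$ for $j\ge5$.

On the other hand, $C\langle5.2,5\rangle=\sum(5.2-\beta(j-1))c_j$, with $\beta=0.8/(\tau_0-4)=1.1646\ldots$. In the difference of the two series, all terms with $j\ge5$ are positive. The remaining terms sum to at least
$$\xi\,(0.066-0.139\,\xi+0.038\,\xi^2+0.036\,\xi^3).$$
The cubic is decreasing on $[0,3/5]$ and positive at $3/5$. ∎

**Proof of Lemma 2.** Integrating (5) by parts gives
$$G_\infty-G(B_{N+1})=\int_0^\infty e^{-Ns}(-w'(s))\,ds,\tag{10}$$
which is nonnegative by Proposition 4. Since also $G(B_1)=D$, the last assertion of the lemma follows.

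Define the deficit $\delta(S)\triangleq(G(Q_3)-G(S))/C$. We must show that $\delta(S)\ge0$ for every shifted set $S$, with strict inequality unless $|S|=8$. Direct evaluation and Proposition 6 give $\delta(B_1)>0$ and
$$\delta(B_2)=\langle2,\,6.1214\ldots\rangle,\qquad\delta(B_3)\ge\langle1.2,\,4.434\rangle,\qquad\delta(Q_2)=\langle0,\,2.7476\ldots\rangle .$$
The only other shifted set with at most four points is $B_4$. We prove by induction on $m=|S|\ge3$ that $\delta(S)\ge\langle0,v_m\rangle$, where
$$v_3=4.434,\quad v_4=2.747,\quad v_5=1.87,\quad v_6=1.22,\quad v_7=0.55,\quad v_m=0\ \ (m\ge8).$$

Let $\Phi_{k,l}$ be the value of $m\phi(k/m)/C$ at $\alpha_0$, where $m=k+l$. It increases with $l$, and it is at least $4kl/m$ by (9). Since $G(Q_3)/C\le\langle8,13.496\rangle$, inequality (4) and Proposition 5 give
$$\delta(S)\ge\delta(S_0)+\delta(S_1)+\big\langle 4kl/m-8,\ \Phi_{k,l}-13.496\big\rangle.\tag{11}$$
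All entries in the two tables below are lower bounds.

*Degree one.* By (10), $\delta(B_l)\ge\gamma/C>0$. Moreover, (10) shows that $\delta(B_l)=\int z^{l-2}d\nu(z)$ for $l\ge2$, where $\nu$ is a positive measure on $[0,1]$. Bounding $z^{l-2}$ below by its tangent at $z=0.7$, we get for $l\ge3$
$$\delta(B_l)\ge0.7^{\,l-3}\big[(l-2)\delta(B_3)-0.7(l-3)\delta(B_2)\big]\ge\langle a_l,b_l\rangle,$$
where
$$a_l=0.7^{\,l-3}\big(1.2-0.2(l-3)\big),\qquad b_l=0.7^{\,l-3}\big(4.434+0.148(l-3)\big).$$
For $3\le l\le7$ we have $a_l\ge0$ and $b_l\ge v_l$, which proves the claim for balls.

| $l$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $a_l$ | 1.2 | 0.70 | 0.39 | 0.20 | 0.09 | 0.03 | 0 | −0.02 | −0.03 | −0.03 |
| $b_l$ | 4.434 | 3.20 | 2.31 | 1.67 | 1.20 | 0.86 | 0.62 | 0.45 | 0.32 | 0.23 |
| $\Phi_{2,l}$ | 4.82 | 5.40 | 5.84 | 6.19 | 6.47 | 6.70 | 6.90 | 7.07 | 7.21 | 7.34 |
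| $b_l+\Phi_{2,l}-7.375$ | 1.87 | 1.22 | 0.77 | 0.48 | 0.29 | 0.18 | 0.14 | 0.14 | 0.15 | 0.19 |

*Degree two.* The case $m=4$ is $Q_2$, so let $m\ge5$. By Proposition 2, $S_0=B_l$ with $l=m-2$, and (11) becomes
$$\delta(S)\ge\delta(B_l)+\langle2-16/m,\ \Phi_{2,l}-7.375\rangle .$$
For $l\le12$ we have $a_l+2-16/m\ge0$, and the last row of the table gives the claim. For $l\ge13$ we use $\delta(B_l)>0$ and $\Phi_{2,13}>7.46$.

The table also shows that an eight-point shifted set of degree at most two has $\delta\ge\langle0,0.48\rangle$.

*Degree at least three.* Suppose first that $k=l=4$. Since $\delta(B_4)\ge\delta(Q_2)$, inequality (4) gives $G(S)\le2G(Q_2)-8C=G(Q_3)$.

In all other cases we insert the induction hypothesis into (11), using $\langle1.2,4.434\rangle$ for sections of size three. The first entry of the resulting bound is nonnegative:

* for $k=l=3$ it equals $2.4+6-8$;
* for $k=3<l$ it is at least $1.2+48/7-8$;
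* for $k\ge4$ it is at least $2k-8$.

The second entry is $v_k+v_l+\Phi_{k,l}-13.496$. For $(k,l)=(3,8)$ we may replace $v_8$ by $0.48$, because $S_0$ has degree at most two. The values are as follows.

| $(k,l)$ | $\Phi_{k,l}$ | second entry | $(k,l)$ | $\Phi_{k,l}$ | second entry |
|---|---|---|---|---|---|
| $(3,3)$ | 6 | 1.37 | $(4,7)$ | 10.27 | 0.07 |
| $(3,4)$ | 6.87 | 0.55 | $(4,\ge8)$ | 10.81 | 0.06 |
| $(3,5)$ | 7.55 | 0.35 | $(5,5)$ | 10 | 0.24 |
| $(3,6)$ | 8.11 | 0.26 | $(5,6)$ | 10.90 | 0.49 |
| $(3,7)$ | 8.56 | 0.04 | $(5,\ge7)$ | 11.66 | 0.03 |
| $(3,8)$ | 8.95 | 0.36 | $(6,6)$ | 12 | 0.94 |
| $(3,\ge9)$ | 9.29 | 0.22 | $(6,\ge7)$ | 12.92 | 0.64 |
| $(4,5)$ | 8.90 | 0.02 | $k\ge7$ | 14 | 0.50 |
| $(4,6)$ | 9.64 | 0.11 | | | |

Each second entry is positive and at least $v_{k+l}$, which completes the induction. Since $\theta>0$, every case except $k=l=4$ gave $\delta(S)>0$. ∎

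## IV. Proof of Theorem 3

In this section $o(1)$ refers to $\alpha\to0$ and is uniform over the sets considered. Note that $D=\ln(1/\alpha)+o(1)$, $C=\ln2-o(1)$ and $\alpha\kappa\to1$.

We begin with the function $\mathcal E$. Write $\eta(z)=z\ln z$. Then
$$\mathcal E(\lambda)=\lambda\big(\mathbb E\ln(1+\Pi_\lambda)-\ln\lambda\big)=\lambda\,\mathbb E\big[\eta(\Pi_\lambda/\lambda)-\Pi_\lambda/\lambda+1\big].$$
The function $\eta(z)-z+1$ lies between $0$ and $(z-1)^2$, and it is asymptotic to $(z-1)^2/2$ near $z=1$. Hence $\mathcal E\le1$, and by the central limit theorem $\mathcal E(\lambda)\to1/2$ as $\lambda\to\infty$.

Also $\mathcal E'(\lambda)=\mathbb Eg(\Pi_\lambda)-1-\ln\lambda$, where $g(j)=\eta(j+1)-\eta(j)$. Since $g$ is concave, $\mathbb Eg(\Pi_\lambda)$ is concave in $\lambda$. It vanishes at $0$ and exceeds $1.03$ at $1$. On $(0,1]$ it therefore exceeds $\lambda\ge1+\ln\lambda$, so $\mathcal E'>0$ there. Since $\mathcal E(1)>0.54$, the function $\mathcal E$ attains a maximum $\mathcal E^*$, and $\mathcal E^*>\mathcal E(1)$.

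**Proposition 7 (Balls at low noise).** *Let $\Gamma_B\triangleq\sup_mG(B_m)$. Then $\alpha\Gamma_B\to\mathcal E^*$, and for small $\alpha$ the supremum is attained at some $m=O(1/\alpha)$.*

**Proof.** By (8), $v\ge e^{-\kappa t}$, so $\sigma(t)\ge(1-e^{-\kappa t})/\kappa$. Comparing (5) with (7) for the variable $\kappa\Pi_{N/\kappa}$ gives
$$G(B_{N+1})\le D+\kappa\,\mathcal E(N/\kappa).$$
Conversely, if $\alpha N\to\lambda$, then $\alpha(1+\Lambda_1+\cdots+\Lambda_N)$ converges in law to $\Pi_\lambda$, and its mean tends to $\lambda$. By Fatou's lemma, $\liminf\alpha G(B_{N+1})\ge\mathcal E(\lambda)$. This proves the limit. The last assertion follows from the upper bound, because $\mathcal E(\lambda)<\mathcal E(1)<\mathcal E^*$ for all large $\lambda$. ∎

**Proposition 8 (Small sets at low noise).** *If $1\le|S|=m\le1/\alpha$, then*
$$D-L(S)\le\mathbb E\ln(1+\Pi_{\alpha m})-\ln(\alpha m)+o(1).\tag{12}$$

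**Proof.** We may assume that $S$ is shifted. Let $e(S)\triangleq\ln|S|-L(S)$ be the equivocation of $U_S$. Since $h(p)-\phi(p)\le h(\alpha)$, inequality (4) gives
$$e(S)\le(1-p)e(S_0)+p\,e(S_1)+h(\alpha).$$
Apply this recursively to both sections, stopping at balls.

Along successive passages to $S_0$ the degrees strictly decrease, and their sum is at most $m$. So such a run contains at most $\sqrt{2m}$ splits. A passage to $S_1$ at least halves the size. The depth of the recursion is therefore at most $\sum_{i\ge0}\sqrt{2m/2^i}<5\sqrt m$, and
$$e(S)\le\max_{j\le m}e(B_j)+5\sqrt m\,h(\alpha)=\max_{j\le m}e(B_j)+o(1).$$

If $j\le\alpha^{-1/2}$, then $e(B_j)\le jh(\alpha)=o(1)$. Otherwise, consider the event that the input is some $e_i$ and $Z_i=0$. It fails with probability $\epsilon\le\sqrt\alpha+\alpha$. On this event the input is located at one of the ones among the first $j-1$ outputs, and their number is distributed as $1+\mathrm{Bin}(j-2,\alpha)$. Hence
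$$e(B_j)\le h(\epsilon)+\epsilon\ln j+\mathbb E\ln(1+\mathrm{Bin}(m,\alpha))\le\mathbb E\ln(1+\Pi_{\alpha m})+o(1).$$
In the last step we coupled the binomial and Poisson variables at mean distance at most $m\alpha^2$. Since $D-L(S)=D-\ln m+e(S)$, this proves (12). ∎

**Proof of Theorem 3.** By (12), every set of size at most $1/\alpha$ has $\alpha G(S)\le\mathcal E(1)+o(1)$. For small $\alpha$ such sets therefore have $G(S)<\Gamma_B$.

We show by induction on $m$ that larger shifted sets have $G(S)\le\Gamma_B$. We may assume that $k\ge2$. By (4), it suffices to prove
$$D-L(S_1)\le\phi(p)/p.\tag{13}$$
Put $\lambda=\alpha k$, so that $p<\lambda$.

If $\lambda>1$, the induction hypothesis gives $D-L(S_1)\le\Gamma_B/k\le1+o(1)$. This is less than $2C\le\phi(p)/p$.

If $\lambda\le1$, then (12) and the bound $\ln(1+j)\le j\ln2$ for integers $j\ge0$ give
$$D-L(S_1)\le\lambda\ln2-\ln\lambda+o(1).$$
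For $1/2\le\lambda\le1$ this is at most $\frac32\ln2+o(1)<2C$, and (13) holds again.

Finally, let $\lambda<1/2$. The function $J(a,b)=\eta(a+b)-\eta(a)-\eta(b)$ is homogeneous of degree one and increasing in both arguments. The equivocation of a $\mathrm{Bernoulli}(\lambda)$ input is
$$h(\lambda)-\phi(\lambda)=J\big(\lambda(1-\alpha),(1-\lambda)\alpha\big)+J\big(\lambda\alpha,(1-\lambda)(1-\alpha)\big)\le\lambda\big[J(1,1/k)+J(\alpha,1/\alpha)\big].$$
Here $J(\alpha,1/\alpha)=o(1)$. Also $h(\lambda)/\lambda\ge1-\lambda-\ln\lambda$ and $\phi(p)/p\ge\phi(\lambda)/\lambda$. Combining these bounds,
$$\frac{\phi(p)}p-\big(D-L(S_1)\big)\ge1-(1+\ln2)\lambda-J(1,1/k)-o(1).$$
If $k\le\alpha^{-1/2}$, then $\lambda=o(1)$ and $J(1,1/k)\le J(1,1/2)<0.96$. Otherwise $J(1,1/k)=o(1)$ and $(1+\ln2)\lambda<0.85$. In both cases (13) holds for small $\alpha$.

Thus $\Gamma=\Gamma_B$ and $m^*>1/\alpha$. Proposition 7 gives the remaining assertions. ∎
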